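\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Composite Likelihoods for Tukey Depth Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many observations a working likelihood must use at a time when its parameter is a Tukey depth contour. For a single contour no finite number is enough. This holds without any regularity of the likelihood, and on arbitrarily small neighborhoods of smooth densities in every H\"older norm weaker than the Lipschitz norm. For the polygon that approximates a contour with $M\geq5$ equally spaced directions, a locally bounded loss needs at least $M/2$ observations, and $2M$ suffice. For a band of contours, however thin, two observations suffice. The pairwise likelihood for a band is explicit, its prior is placed directly on the depth function, and its posterior is consistent without moment conditions.
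\end{abstract}

\section{Introduction}

Bayesian inference for a quantile commonly rests on a likelihood that is not believed to describe the data \citep{yu01}. The asymmetric Laplace likelihood works because the quantile minimizes the expected check loss \citep{sriram13}. Other losses can be used in the same way \citep{chernozhukov03,bissiri16}.\footnote{For example, \cite{bhattacharya22} treat geometric quantiles.}

\cite{guggisberg19} carried this idea to the directional quantiles of \cite{hallin10}, and thereby to the depth contours of \cite{tukey75}; see also \cite{santos20}. Each direction receives a hyperplane, a prior and a likelihood. The likelihoods are multiplied, and the contour is obtained afterwards by intersecting halfspaces. The prior is interpreted as a belief about the contour, yet it must also cover hyperplanes that never touch the contour. This paper asks what it costs to leave those hyperplanes out, so that the contour itself is the parameter. Composite likelihoods \citep{lindsay88} are allowed, and the cost is measured by their order, the number of observations in each factor.

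A target that uniquely minimizes an expected loss is called elicitable \citep{gneiting11}. Losses are known for several set-valued targets, including Vorob'ev quantiles \citep{fissler21} and level sets of densities and distribution functions \citep{meng20}. \cite{castellanos25} write the depth of one fixed point as a minimal classification risk. The closest work is \cite{casalaina17}, who introduced the question of how many observations a loss needs. Their example of a target that needs infinitely many is built to have level sets that are not algebraic. No such obstruction is available for a Tukey region with nonempty interior, because the distributions sharing that region form a convex set.\footnote{Convexity is the classical necessary condition of \cite{osband85}. It holds here for absolutely continuous distributions with connected support. The tangent halfspaces at smooth boundary points determine the region, and they have probability exactly $\tau$ \citep[Theorem 3]{kong12}.}

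The answer has three parts. A single contour has no working likelihood of any order. A polygonal approximation has one, but its order must grow linearly with the number of directions. A band of neighboring contours has one of order two. The negative results come from one observation: a likelihood of order $m$ can couple at most $m$ quantile hyperplanes, while a hyperplane near a corner can be made redundant by any one of many others.

\section{Composite likelihoods for quantile contours}

Common notation is given first. The likelihood for a band is then constructed (Section \ref{sec:band}). Single contours are treated next (Section \ref{sec:single}), followed by finitely many directions (Section \ref{sec:finite}). Appendix \ref{app:review} collects the facts about Tukey depth that are used.

Let $Y\in\Re^k$, $k\geq2$, have distribution $P$. Directions $u$ are unit vectors and halfspaces are closed. For $\tau\in(0,1/2)$ the Tukey depth and the $\tau$-quantile region are
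\[
D_P(x)=\inf_u P\{u'(Y-x)\geq0\},\qquad R_P(\tau)=\{x:D_P(x)\geq\tau\}.
\]
The contour is the boundary of the region, and the two are not distinguished as parameters. The directional quantile $q_\tau(u)$ solves $P\{u'Y\geq q_\tau(u)\}=\tau$. The support function of a convex set $K$ is $h_K$. Throughout, $\mu$ is a fixed probability measure with a positive density on $\Re^k$.

Let $\theta(P)$ be the target. A \emph{loss of order $m$} is a real function $\ell(\theta;y_1,\dots,y_m)$, measurable in the observations. Its risk is $\Psi(\theta,P)=E[\ell(\theta;Y_1,\dots,Y_m)]$ for independent $Y_i\sim P$. Let $\hat\Psi_n(\theta)$ be the average loss over all ordered $m$-tuples of distinct observations in a sample of size $n$. A prior $\Pi$ gives the posterior
\begin{equation}\label{eq:post}
d\Pi_n(\theta)\propto\exp\{-n\hat\Psi_n(\theta)\}\,d\Pi(\theta).
\end{equation}
The loss is \emph{valid} on a class $\mathcal U$ if, for each $P\in\mathcal U$, the risk is finite on $\theta(\mathcal U)$ and is uniquely minimized there by $\theta(P)$.\footnote{Validity is needed if the posterior is to be consistent for every prior that supports the truth. Put the prior on the truth and one rival. If the rival has smaller risk, the posterior converges to it. If the risks are equal and the loss is square integrable, the log likelihood ratio is $n$ times a centered U-statistic and does not diverge to $+\infty$.}

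\subsection{A band of contours}\label{sec:band}

Fix $0<\tau_1<\tau_2<1/2$ and let $\eta=\tau_2-\tau_1$. The target is the clipped depth
\[
D_0=\min\{\tau_2,\max\{\tau_1,D_P\}\}.
\]
The parameter space $\mathcal D$ consists of the continuous quasi-concave functions $D:\Re^k\to[\tau_1,\tau_2]$ for which $U_D=\{D>\tau_1\}$ is nonempty and bounded. The distance between $D$ and $\tilde D$ is $\sup|D-\tilde D|$ plus the Hausdorff distance between $U_D$ and $U_{\tilde D}$.

Each $D\in\mathcal D$ assigns to each point $x$ a halfspace $H_D(x)$ containing it.
\begin{itemize}
\item If $x\in U_D$, the halfspace has $x$ on its boundary and is disjoint from $\{D>D(x)\}$.
\item If $x\notin U_D$, join the centroid of $U_D$ to $x$ by a segment. The halfspace is disjoint from $U_D$, and its boundary contains the point where the segment leaves $U_D$.
\end{itemize}
Such halfspaces exist by convexity.\footnote{When there are several, any Borel choice may be made, such as the lexicographically smallest normal.} With $v_D=(D-\tau_1)^2$, the proposed loss is
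\begin{equation}\label{eq:loss}
\ell(D;y_1,y_2)=\int\Big[v_D(x)^2+2\{\eta^2-v_D(x)\}\prod_{i=1}^2\big(1_{(y_i\in H_D(x))}-\tau_1\big)\Big]d\mu(x).
\end{equation}

Three assumptions are used. The first makes the directional quantiles unique.

\begin{assumption}\label{ass:cont}
The observations are i.i.d.\ from $P$, which is absolutely continuous and has connected support.
\end{assumption}

Neither moments nor bounded support are required. The second assumption says that the band is not empty.

\begin{assumption}\label{ass:deep}
$\max_xD_P(x)>\tau_1$.
\end{assumption}

Under these assumptions $D_0\in\mathcal D$, and $D_0$ carries the same information as the regions $R_P(\tau)$, $\tau\in[\tau_1,\tau_2]$. The third assumption concerns the prior.

\begin{assumption}\label{ass:prior}
$\Pi$ is a probability measure on $\mathcal D$ that charges every neighborhood of $D_0$.
\end{assumption}

\begin{theorem}\label{thm:band}
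Under Assumptions \ref{ass:cont} and \ref{ass:deep}, every $D\in\mathcal D$ satisfies
\[
\Psi(D,P)-\Psi(D_0,P)\geq\int(D-D_0)^4\,d\mu .
\]
Hence (\ref{eq:loss}) is a bounded valid loss of order two. Suppose Assumption \ref{ass:prior} also holds, and let $\tau_1<\tau<\max D_0$ and $\Delta>0$. Then the posterior probability that $\{D\geq\tau\}$ is within Hausdorff distance $\Delta$ of $R_P(\tau)$ tends to one almost surely.
\end{theorem}

Appendix \ref{app:band} contains the proof. At a fixed $x$, the integrand of (\ref{eq:loss}) is an instance of the device of \citet[Theorem 1]{frongillo21} for eliciting a minimal risk together with its minimizer. Here the minimizer is a halfspace, and it does not have to be added to the parameter, because the band determines it for almost every $x$. The second observation is used outside the band. There the halfspace should have probability exactly $\tau_1$, and the product in (\ref{eq:loss}) is unbiased for the squared discrepancy.

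\subsection{A single contour}\label{sec:single}

It is natural to let the band shrink to one level and to compensate with a higher order. This fails even on very small classes of distributions.

Fix an integer $r\geq k+2$ and let $w(y)=(1+|y|^2)^{-r/2}$. For $\alpha\in[0,1]$ define
\[
\|f\|_\alpha=\sup|f|+\sup_{x\neq y}\frac{|f(x)-f(y)|}{|x-y|^\alpha}.
\]
Let $\mathcal X_\alpha$ be the completion in this norm of the smooth functions that are constant outside a compact set. Let $\mathcal P_\alpha$ be the set of distributions with density $fw$, where $f\in\mathcal X_\alpha$ and $\inf f>0$. Distances in $\mathcal P_\alpha$ are those between the functions $f$. These distributions satisfy Assumption \ref{ass:cont} and have any prescribed number of moments if $r$ is large.

The following assumption asks only that the class have some interior.

\begin{assumption}\label{ass:open}
For some $\alpha<1$, the class $\mathcal U$ contains a nonempty open subset of $\mathcal P_\alpha$ whose members have maximal depth greater than $\tau$.
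\end{assumption}

\begin{theorem}\label{thm:single}
a) Let $\tau$ be an isolated point of a set of levels $I\subset(0,1/2)$, and let the target be $(R_P(\lambda))_{\lambda\in I}$. Under Assumption \ref{ass:open}, no loss of any order is valid on $\mathcal U$.

b) The restriction $\alpha<1$ cannot be removed. The target $R_P(\tau)$ has a valid loss of order one on a neighborhood in $\mathcal P_1$ of the spherical distribution with density proportional to $w$.
\end{theorem}

Part a covers one contour and every finite collection of contours. The loss need not be continuous, bounded or even measurable in the parameter. Part b uses the aggregate asymmetric Laplace likelihood of \cite{guggisberg19}, with zero slopes and intercepts taken from the contour. That likelihood is valid when every quantile hyperplane touches the contour, as happens in the spherical case.

Appendix \ref{app:single} contains the proof, which goes as follows. Rescaling the density near one quantile hyperplane leaves the contour unchanged, and the risk is a polynomial of degree $m$ in the scale factors. This forces the minimal risk to be a sum of terms that each involve at most $m$ hyperplanes. A small perturbation then creates a corner at which one hyperplane is made redundant by each of $m$ others. It follows that the risk cannot detect the moment when this hyperplane starts to cut the region.

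The two theorems settle every finite combination of single levels and bands.

\begin{corollary}
Let $I$ be a nonempty finite union of points and intervals with closure in $(0,1/2)$. Consider all $P$ that satisfy Assumption \ref{ass:cont} and have maximal depth greater than $\sup I$. The target $(R_P(\lambda))_{\lambda\in I}$ has a valid loss of some order if and only if $I$ has no isolated point. In that case order two suffices.
\end{corollary}

For sufficiency, add the losses (\ref{eq:loss}) over the components of the closure of $I$. For necessity, note that the class contains a neighborhood in $\mathcal P_0$ of a spherical distribution.

\subsection{Finitely many directions}\label{sec:finite}

Contours are often drawn from a finite set of directions $A=\{u_1,\dots,u_M\}$ that positively spans $\Re^k$. With the slopes set to zero, the target is the polytope
\[
R_{P,A}(\tau)=\{x:u'x\leq q_\tau(u)\text{ for all }u\in A\},
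\]
the directional quantile envelope of \cite{kong12}. The class consists of all $P$ that satisfy Assumption \ref{ass:cont} and for which this polytope has nonempty interior. The lower bound uses a mild condition on the loss.

\begin{assumption}\label{ass:bdd}
The loss is bounded when the polytope ranges over a compact set of convex bodies and the observations range over a bounded set.
\end{assumption}

\begin{theorem}\label{thm:finite}
a) The target $R_{P,A}(\tau)$ has a bounded valid loss of order $2M$.

b) Suppose $N$ directions of $A$ lie in an open hemisphere, and one of them is interior to the cone that they generate. Then every valid loss satisfying Assumption \ref{ass:bdd} has order at least $N$. This remains true if $P$ is restricted to densities on the unit ball that are bounded above and away from zero.
\end{theorem}

Appendix \ref{app:finite} contains the proof. For $M\geq5$ equally spaced directions in the plane one can take $N=\lceil M/2\rceil$. Thus a polygon with the 32 directions used for illustration in \cite{guggisberg19} needs an order between 16 and 64. If the redundant hyperplanes are kept in the parameter, order one suffices for every $M$.

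\section{Conclusion}

The redundant hyperplanes in a Bayesian analysis of Tukey contours cannot simply be dropped. Doing so raises the order of the likelihood in proportion to the number of directions, and for the exact contour no order is enough. They can be replaced by an arbitrarily thin band of neighboring contours, which gives a pairwise likelihood and a consistent posterior.

Several questions are not settled here. The bounds in Theorem \ref{thm:finite} differ by a constant factor. Theorem \ref{thm:single} uses distributions with unbounded support, and it covers neither Cantor sets of levels nor likelihoods with additional nuisance parameters. Sampling from the posterior and calibrating its spread are also left for future work.

\appendix
\section*{Appendix}

\section{Review of Tukey depth}\label{app:review}

Let $P$ satisfy Assumption \ref{ass:cont}. The probability $P\{u'Y\geq a\}$ is continuous in $(u,a)$. Therefore $D_P$ is continuous, and each $x$ has a \emph{minimizing halfspace}, with $x$ on its boundary and probability $D_P(x)$. The depth is quasi-concave and vanishes at infinity. The region $R_P(\tau)$ is the complement of the union of all halfspaces with probability below $\tau$.

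Since the support is connected, $P\{u'Y\geq a\}$ is strictly decreasing in $a$ while its value is in $(0,1)$. Hence $x\in R_P(\tau)$ if and only if $u'x\leq q_\tau(u)$ for all $u$, and $D_P(x)>\tau$ if and only if all these inequalities are strict. It follows that $\{D_P>\tau\}$ is the interior of $R_P(\tau)$. For $0<\tau<\max D_P$ its closure is $R_P(\tau)$. By the same argument the deepest points form a convex set without interior, which is a null set.

The first lemma recovers the minimizing halfspace from the depth function.

\begin{lemma}\label{lem:unique}
For almost every $x$ with $D_P(x)>0$, exactly one halfspace with $x$ on its boundary is disjoint from $\{D_P>D_P(x)\}$. It is the minimizing halfspace.
\end{lemma}

\begin{proof}
Every point of a minimizing halfspace at $x$ has depth at most $D_P(x)$, so that halfspace has the stated property. Suppose $x$ is not a deepest point and two halfspaces, with normals $u_1\neq u_2$, have the property. Taking closures gives $u_i'(y-x)\leq0$, $i=1,2$, whenever $D_P(y)\geq D_P(x)$. Choose a rational vector $e$ with $u_1'e>0>u_2'e$. Then $x$ is the unique maximizer of $D_P$ on the line $x+\Re e$. For fixed $e$, the points with this property form a Borel set that meets each line parallel to $e$ at most once. This set is null by Fubini's theorem, and there are countably many $e$.
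\end{proof}

\section{Proof of Theorem \ref{thm:band}}\label{app:band}

Write $U_0$, $v_0$ and $H_0(x)$ for the objects attached to $D_0$.

\emph{The halfspaces at the truth.} For almost every $x$ with $D_0(x)<\tau_2$, the halfspace $H_0(x)$ is uniquely determined and
\begin{equation}\label{eq:truth}
P(H_0(x))=D_0(x).
\end{equation}
For $x\in U_0$ this is Lemma \ref{lem:unique}. For $x\notin U_0$, the exit point of the segment has depth $\tau_1$, and its minimizing halfspace is disjoint from $U_0$. The gauge of $U_0$ about its centroid is convex, hence differentiable almost everywhere. So for almost every $x$ there is only one supporting halfspace at the exit point, and it has probability $\tau_1$.

\emph{The risk.} The product in (\ref{eq:loss}) has expectation $\{P(H_D(x))-\tau_1\}^2$. By (\ref{eq:truth}), the integrand of $\Psi(D_0,P)$ is $v_0^2+2(\eta^2-v_0)v_0$ almost everywhere. Subtraction gives the excess risk
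\begin{equation}\label{eq:excess}
\mathcal E(D)=\int\Big[(v_D-v_0)^2+2(\eta^2-v_D)\big\{(P(H_D(x))-\tau_1)^2-v_0\big\}\Big]d\mu(x).
\end{equation}
Since $x\in H_D(x)$, one has $P(H_D(x))\geq D_P(x)$. The expression in braces is therefore nonnegative, whether or not $D_P(x)\geq\tau_1$. Also $v_D\leq\eta^2$ and $|v_D-v_0|\geq(D-D_0)^2$. This proves the inequality. Validity follows because $D$ and $D_0$ are continuous.

\emph{Continuity at the truth.} Let $D_i\to D_0$ in $\mathcal D$. If $x\in U_0$, then $x\in U_{D_i}$ eventually, and every limit point of $H_{D_i}(x)$ is disjoint from $\{D_0>D_0(x)\}$. If $x$ is outside the closure of $U_0$, the centroids and exit points converge, and every limit point supports $U_0$ at the limiting exit point. By uniqueness, $P(H_{D_i}(x))\to D_0(x)$ for almost every $x$ with $D_0(x)<\tau_2$. Where $D_0(x)=\tau_2$, the factor $\eta^2-v_{D_i}(x)$ tends to zero. Dominated convergence in (\ref{eq:excess}) gives $\mathcal E(D_i)\to0$. Assumption \ref{ass:prior} therefore gives $\Pi(\mathcal E\leq\epsilon)>0$ for every $\epsilon>0$.

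\emph{The posterior.} Let $P_n$ be the empirical distribution. For a halfspace $H$, the average over pairs of the product in (\ref{eq:loss}) is
\[
\{P_n(H)-\tau_1\}^2-\frac{P_n(H)\{1-P_n(H)\}}{n-1}.
\]
Halfspaces form a Vapnik--Chervonenkis class, so $\sup_H|P_n(H)-P(H)|\to0$ almost surely. Hence $\zeta_n=\sup_D|\hat\Psi_n(D)-\Psi(D,P)|\to0$ almost surely, and (\ref{eq:post}) gives
\[
\Pi_n(\mathcal E>2\epsilon)\leq\frac{e^{-n(\epsilon-2\zeta_n)}}{\Pi(\mathcal E\leq\epsilon)}\to0.
\]

\emph{The contours.} It remains to show that $\mathcal E(D_i)\to0$ implies $\{D_i\geq\tau\}\to R_P(\tau)$. By passing to subsequences, one may assume $D_i\to D_0$ on a dense set $S$. Each point of $\{D_0>\tau\}$ is interior to a simplex with vertices in $S\cap\{D_0>\tau\}$. By quasi-concavity, each compact subset of $\{D_0>\tau\}$ is eventually contained in $\{D_i\geq\tau\}$.

Conversely, suppose $\{D_i\geq\tau\}$ infinitely often contains a point at distance at least $\Delta$ from $R_P(\tau)$. By convexity it contains a point $x_i$ at distance exactly $\Delta$, and a subsequence of these points converges. The convex hull of $x_i$ and a fixed closed ball in $\{D_0>\tau\}$ then eventually contains a fixed open ball outside $R_P(\tau)$. That ball contains a point of $S$ where $D_0<\tau$, a contradiction. \qed

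\section{Proof of Theorem \ref{thm:single}}\label{app:single}

For a valid loss let $G(P)=\Psi(\theta(P),P)$ be the minimal risk. The next lemma is the obstruction behind both negative results. Its differentiation step is the envelope theorem \citep{milgrom02}. For $m=1$ the additive structure it finds parallels the known form of losses for several quantiles \citep{fissler16}.

\begin{lemma}\label{lem:obstruction}
Let a loss of order $m$ be valid on $\mathcal U$. Consider a family
\begin{equation}\label{eq:family}
P(c,s)=P_0+\sum_{j=0}^m\{(c_j-1)\pi_j+c_js_j\omega_j\}\in\mathcal U .
\end{equation}
Here $c$ ranges over an open box around $\mathbf 1=(1,\dots,1)$, $s_j\in[s_j^-,s_j^+]$, and the signed measures $\pi_j,\omega_j$ are bounded by a multiple of $P_0\in\mathcal U$. The following cannot all hold.
\begin{enumerate}
\item[(i)] The target $\theta_s=\theta(P(c,s))$ does not depend on $c$, and $G(P(c,s))$ is Lipschitz in $s$ for each $c$.
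\item[(ii)] If $s_j\in\{s_j^-,s_j^+\}$ for all $j\geq1$, with $s_j=s_j^+$ for at least one $j\geq1$, then $\theta_s$ does not depend on $s_0$.
\item[(iii)] If $s_j=s_j^-$ for all $j\geq1$, then $\theta_s$ is constant on a nondegenerate interval of values of $s_0$, but not on $[s_0^-,s_0^+]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose they hold. The risk at a fixed parameter is a polynomial of degree at most $m$ in the distribution, and $P(c,s)$ is affine in $c$. By (i),
\[
g(c,s):=G(P(c,s))=\Psi(\theta_s,P(c,s))=\sum_{|\gamma|\leq m}g_\gamma(s)c^\gamma .
\]
Each $g_\gamma$ is a linear combination of the values of $g$ at finitely many $c$, so it is Lipschitz.

Fix all coordinates of $s$ but the $j$th. For almost every $s_j$, all the $g_\gamma$ are differentiable in $s_j$. At such a point, consider
\[
t\mapsto\Psi(\theta_s,P(c,s)+tc_j\omega_j)-G(P(c,s)+tc_j\omega_j).
\]
This function is nonnegative near $t=0$ and vanishes at $t=0$. Therefore
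\[
\frac{\partial g}{\partial s_j}(c,s)=c_j\,\frac{d}{dt}\Psi(\theta_s,P(c,s)+t\omega_j)\Big|_{t=0}.
\]
The right side is a polynomial in $c$ divisible by $c_j$. Thus $\partial g_\gamma/\partial s_j=0$ almost everywhere if $\gamma_j=0$, and such a $g_\gamma$ does not depend on $s_j$. Consequently $g(\mathbf 1,s)$ is a sum of functions that each depend on at most $m$ coordinates of $s$.

Take the alternating sum of $g(\mathbf 1,s)$ over the $2^m$ choices $s_j=s_j^\pm$, $j\geq1$. Only functions depending on all of $s_1,\dots,s_m$ survive, so the sum does not depend on $s_0$. By (ii), every term of the sum other than the one with all $s_j=s_j^-$ is a polynomial in $s_0$. Hence that remaining term is a polynomial in $s_0$ too.

Let $\theta^*$ be the constant value in (iii). The polynomials $g(\mathbf 1,s)$ and $\Psi(\theta^*,P(\mathbf 1,s))$ in $s_0$ agree on an interval, so they agree on $[s_0^-,s_0^+]$. Then $\theta^*$ minimizes the risk at a distribution whose target is not $\theta^*$. This contradicts validity.
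\end{proof}

The next lemma supplies the Lipschitz condition with no assumption on the loss.

\begin{lemma}\label{lem:baire}
If a loss is valid on a nonempty open set $\mathcal U\subset\mathcal P_\alpha$, then $G$ is Lipschitz on some ball in $\mathcal U$.
\end{lemma}

\begin{proof}
Densities in $\mathcal P_\alpha$ are comparable to $w$. Hence
\[
\|\theta\|=\int|\ell(\theta;y_1,\dots,y_m)|\prod_iw(y_i)\,dy_i
\]
is finite for each $\theta\in\theta(\mathcal U)$. On bounded sets, $\Psi(\theta,\cdot)$ is Lipschitz with a constant proportional to $\|\theta\|$. In particular $G$, an infimum of continuous functions, is upper semicontinuous.

The set $\mathcal U$ is open in a closed affine hyperplane of $\mathcal X_\alpha$. By Baire's theorem, some set $E_n=\{P\in\mathcal U:\|\theta(P)\|\leq n\}$ is dense in a ball. On this ball $G_n=\inf_{\|\theta\|\leq n}\Psi(\theta,\cdot)$ is Lipschitz and $G\leq G_n$, with equality on $E_n$. If $P_i\in E_n$ converges to a point $P$ of the ball, then $G(P)\geq\limsup G(P_i)=G_n(P)$. Thus $G=G_n$ on the ball.
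\end{proof}

The next lemma changes the probabilities of a prescribed set of halfspaces and of no others except their complements. It is a version of the Fourier slice construction for the Radon transform \citep{helgason99}. Write $y=(z,t)\in\Re^{k-1}\times\Re$.

\begin{lemma}\label{lem:radon}
Let $\phi(a,b)$ be smooth with compact support in $\Re\times\Re^{k-1}$. Suppose $\int a^i\phi(a,b)\,da=0$ for $0\leq i\leq r$ and all $b$. Then there is a smooth real function $\nu$, with $\int\nu=0$ and $|\nu|+|\nabla\nu|=O(|y|^{-r-1})$, such that
\[
\int_{\{t\geq a+b'z\}}\nu=\phi(a,b)\quad\text{for all }(a,b).
\]
Its integral over every halfspace parallel to the $t$ axis is zero.
\end{lemma}

\begin{proof}
Let $\Phi(\lambda,b)=-\int e^{i\lambda a}\partial_a\phi(a,b)\,da$. By the moment conditions $\Phi=\lambda^{r+2}\Phi_1$, where $\Phi_1$ is a Schwartz function with compact support in $b$. Define $\hat\nu(\xi,\lambda)=\Phi(\lambda,-\xi/\lambda)$ for $\lambda\neq0$, and $\hat\nu(\xi,0)=0$. This function is supported in a cone $|\xi|\leq C|\lambda|$ and is smooth away from the origin. Its derivatives of order $j\leq r+1$ are $O(|\lambda|^{r+2-j})$ at the origin and decay rapidly at infinity. Its inverse Fourier transform $\nu$ is therefore smooth with the stated decay, and it is real by conjugate symmetry.

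The image of $\nu$ under $y\mapsto t-b'z$ has Fourier transform $\hat\nu(-\lambda b,\lambda)=\Phi(\lambda,b)$. So it has density $-\partial_a\phi(a,b)$, which gives the displayed identity. The remaining claims follow from $\hat\nu(\xi,0)=0$.
\end{proof}

The moment conditions are easy to arrange. Fix smooth functions $\chi_0,\dots,\chi_r$ supported in $(2,3)$, with $\int a^i\chi_l(a)\,da=1_{(i=l)}$. Then
\[
\phi^\circ(a,b)=\phi(a,b)-\sum_{i=0}^r\chi_i(a)\int\tilde a^i\phi(\tilde a,b)\,d\tilde a
\]
satisfies the conditions and equals $\phi$ for $a\leq2$.

\begin{proof}[Proof of part a]
Suppose a loss of order $m$ is valid. Apply Lemma \ref{lem:baire} to the open set in Assumption \ref{ass:open}. In the resulting ball choose $P_0$ with density $fw$, where $f$ is smooth and constant outside a compact set. A family satisfying (i)--(iii) of Lemma \ref{lem:obstruction} will be built inside the ball.

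\emph{Coordinates.} The region $K=R_{P_0}(\tau)$ has nonempty interior. Move one of its boundary points to the origin, and rotate so that a minimizing halfspace there is $\{t\geq0\}$. This changes $w$ only by bounded factors, and $K\subset\{t\leq0\}$.

The function $F(a,b)=P_0\{t\geq a+b'z\}$ is smooth, because the derivatives of order $j$ of the density are $O(|y|^{-r-j})$. It satisfies $F(0,0)=\tau$ and $\kappa=-\partial_aF(0,0)>0$. Also $\partial_bF(0,0)=0$, since $b=0$ minimizes $F(0,b)$.

For small $\delta>0$ let $H(a,b)=\{t\geq\delta(a+b'z)\}$. Call $\{P(H(a,b))-\tau\}/(\kappa\delta)$ the \emph{excess} of this halfspace under $P$, and denote the excess under $P_0$ by $e(a,b)$. Choose points $b_0=0,b_1,\dots,b_m$ at mutual distances at least four. Let $B$ be the set where $|a|\leq3$ and $|b|\leq2+\max_j|b_j|$. By Taylor's theorem there is a constant $C>0$ such that, with $\epsilon=C\delta$,
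\begin{equation}\label{eq:taylor}
|e(a,b)+a|\leq\epsilon/6\quad\text{on }B.
\end{equation}

\emph{The family.} Choose smooth cutoffs with values in $[0,1]$ as follows.
\begin{itemize}
\item $\psi(a)$ equals one on $[-1,1]$ and is supported in $(-2,2)$.
\item $\rho_j(b)$ equals one at $b_j$ and is supported in $|b-b_j|<1$.
\item $\tilde\rho_j(b)$ equals one on $|b-b_j|\leq1$ and is supported in $|b-b_j|<2$.
\end{itemize}
If $\nu$ corresponds to $\phi$ in Lemma \ref{lem:radon}, then adding $\kappa\nu(z,t/\delta)$ to the density adds $\phi(a,b)$ to the excess. Let $\omega_j$ and $\pi_j$ be the perturbations obtained in this way from $-\epsilon(\psi\rho_j)^\circ$ and $(\psi\tilde\rho_je)^\circ$. Define $P(c,s)$ by (\ref{eq:family}), with $s_0\in[0,4]$ and $s_j\in[2,9]$ for $j\geq1$.

The functions $\omega_j/w$ and $\pi_j/w$ vanish at infinity with their gradients, so they belong to $\mathcal X_\alpha$. The function $(\psi\rho_j)^\circ$ does not depend on $\delta$. Hence $\sup|\omega_j/w|=O(\epsilon)=O(\delta)$ and $\sup|\nabla(\omega_j/w)|=O(\epsilon/\delta)=O(1)$, which gives
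\[
\|\omega_j/w\|_\alpha=O(\delta^{1-\alpha})\to0 .
\]
Fix $\delta$ small, and then restrict $c$ to a small box. The whole family lies in the ball, where $G$ is Lipschitz.

\emph{Condition (i).} Only the halfspaces $H(a,b)$ with $(a,b)\in B$, and their complements, change probability. Their probabilities stay within $O(\delta)$ of $\tau$ and $1-\tau$ respectively. Since $\tau$ is isolated in $I$, the regions at the other levels do not change.

Call a halfspace \emph{light} if its probability is below $\tau$. For $1\leq|a|\leq3$ the excess keeps the sign of $-a$ throughout the family. For $|a|\leq1$ the excess is
\begin{equation}\label{eq:factor}
\Big\{1+\sum_j(c_j-1)\tilde\rho_j(b)\Big\}\Big\{e(a,b)-\epsilon\sum_js_j\rho_j(b)\Big\}.
\end{equation}
The first factor is positive. So the collection of light halfspaces, and hence the target, does not depend on $c$. From now on let $c=\mathbf 1$.

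\emph{Redundancy.} Suppose $s_j\geq2s_0+1$ for some $j\geq1$. The claim is that the region is the same as for $s_0=0$. By (\ref{eq:factor}), raising $s_0$ from zero only adds light halfspaces. By (\ref{eq:taylor}), each added $H(a,b)$ has $|b|<1$ and $a>-\epsilon s_0-\epsilon/6$. Put $a_1=-\epsilon s_j+\epsilon/3$ and $a_2=\epsilon/3$. Both $H(a_1,b_j)$ and $H(a_2,2b-b_j)$ have excess at most $-\epsilon/6$ already when $s_0=0$. Moreover $a_1+a_2<2a$, so adding the defining inequalities of their complements shows that
\[
H(a,b)\subset H(a_1,b_j)\cup H(a_2,2b-b_j).
\]
This proves the claim. Taking $s_j=9$ gives (ii). Taking $s_1=\dots=s_m=2$ shows that the target is constant for $s_0\in[0,1/2]$.

\emph{The region changes.} Keep $s_1=\dots=s_m=2$. A segment from the origin to an interior point of $K$ contains a point $y^*=(z,-3\epsilon\delta)\in K$ with $|z|=O(\epsilon\delta)$. This point lies in $H(-3\epsilon,0)$, whose excess at $s_0=4$ is at most $-5\epsilon/6$. So $y^*$ is outside the region at $s_0=4$.

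Now let $s_0=0$. Any $H(a,b)$ with $(a,b)\in B$ that contains $y^*$ has $a\leq-3\epsilon+O(\epsilon\delta)$. If $a\leq-1$ it is not light, and otherwise its excess is at least $5\epsilon/6-O(\epsilon\delta)>0$. No other halfspace containing $y^*$ is light, because $y^*\in K$. So $y^*$ is inside the region at $s_0=0$. This completes (iii) and contradicts Lemma \ref{lem:obstruction}.
\end{proof}

\begin{proof}[Proof of part b]
Let $p=fw$ with $f\in\mathcal X_1$. In any orthonormal coordinates, the derivatives of $P\{t\geq a+b'z\}$ of order one and two are integrals of $p$ or $\partial_tp$ over a hyperplane, against monomials in $z$ of degree at most two. Since $r\geq k+2$, they are continuous and are bounded on compact sets by a multiple of $\|f\|_1$. By the implicit function theorem, $q_\tau$ depends continuously on $f$ in the $C^2$ norm on the sphere.

For the spherical distribution $q_\tau$ is a positive constant. For nearby distributions its positively homogeneous extension is therefore convex, and is the support function of $R_P(\tau)$. Let
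\[
\ell(K;y)=\int\{h_K(u)-u'y\}\{\tau-1_{(u'y>h_K(u))}\}\,du ,
\]
with $du$ the uniform measure on the sphere. For each $u$ the integrand is the check loss, whose expectation is uniquely minimized at $h_K(u)=q_\tau(u)$. Support functions are continuous, so the loss is valid.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}[Proof of part a]
Let $J(K)$ index the directions that are outer normals of facets of $K$. Put
\[
\xi_j(a)=\big(1_{(u_j'y_{2j-1}\geq a)}-\tau\big)\big(1_{(u_j'y_{2j}\geq a)}-\tau\big),
\]
and define
\[
\ell(K;y_1,\dots,y_{2M})=\int_K\prod_{j=1}^M\xi_j(u_j'x)\,d\mu(x)+2\sum_{j\in J(K)}\xi_j(h_K(u_j)).
\]
Let $d_j(a)=P\{u_j'Y\geq a\}-\tau$ and $W(x)=\prod_jd_j(u_j'x)^2$. The risk is $\int_KW\,d\mu+2V(K)$, where $V(K)=\sum_{j\in J(K)}d_j(h_K(u_j))^2$. The true polytope $K_0$ has $V(K_0)=0$.

If $x\in K_0\setminus K$, then $h_K(u_j)<u_j'x\leq q_\tau(u_j)$ for some $j\in J(K)$. So $0\leq d_j(u_j'x)\leq d_j(h_K(u_j))$, and hence $W(x)\leq V(K)$. Therefore
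\[
\Psi(K,P)-\Psi(K_0,P)\geq\int_{K\setminus K_0}W\,d\mu+V(K).
\]
Suppose the right side is zero. Every facet of $K$ then lies in a quantile hyperplane, so $K\supset K_0$. Also $W>0$ off finitely many hyperplanes, so $K\setminus K_0$ is null. Thus $K=K_0$.
\end{proof}

\begin{proof}[Proof of part b]
A loss of lower order is also a loss of order $m=N-1$, so it suffices to exclude this order. Relabel the $N$ directions as $u_0,\dots,u_m$, with $u_0$ interior to their cone. The cone is pointed and $u_0$ is not on an extreme ray, so $u_1,\dots,u_m$ generate the same cone. Choose a unit vector $e$ with $u_j'e>0$ for $0\leq j\leq m$, and $u'e\neq0$ for all $u\in A$.

Let $P_0=2\tau Q_1+(1-2\tau)Q_2$. Here $Q_1$ is uniform on the unit ball. The measure $Q_2$ is uniform on a ball around $-e/2$, so small that each $u'y$, $u\in A$, is nonzero on it. Then $q_\tau(u)=0$ if $u'e>0$, and $q_\tau(u)>0$ if $u'e<0$. Thus $K=R_{P_0,A}(\tau)$ contains the origin and has nonempty interior. Since $u_0$ is interior to the cone, its constraint is redundant and
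\begin{equation}\label{eq:vertex}
K\cap\{u_0'y\geq0\}=\{0\}.
\end{equation}

The $M$ quantile hyperplanes are distinct. For each $j\leq m$ choose a small closed ball inside the unit ball, centered on $\{u_j'y=0\}$, that meets none of the other hyperplanes. Let $z$ be coordinates along $\{u_j'y=0\}$, and let $g_j(z)$ be a smooth probability density concentrated near the center of this ball. If $\phi$ is smooth and supported near zero, the perturbation $-g_j(z)\phi'(u_j'y)$ is supported in the ball and has total mass zero. It adds $\phi(a)$ to $P_0\{u_j'Y\geq a\}$. It does not change the distribution function of any other projection in $A$ near its quantile.

The function $d_j(a)=P_0\{u_j'Y\geq a\}-\tau$ is smooth near zero with negative derivative. Let $\psi$ be a smooth cutoff with small support that equals one near zero. Obtain $\pi_j$ from $\phi=\psi d_j$ and $\omega_j$ from $\phi=-\psi$. For $c$ near $\mathbf 1$ and small $s$, the measure $P(c,s)$ in (\ref{eq:family}) has a density bounded above and away from zero on the unit ball. Near $a=0$ it satisfies
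\[
P(c,s)\{u_j'Y\geq a\}-\tau=c_j\{d_j(a)-s_j\}.
\]
So the $j$th hyperplane depends only on $s_j$, and it moves inward continuously and strictly as $s_j$ increases. The remaining hyperplanes are fixed. Take $s_j\in[0,\sigma]$ for $j\geq1$ and $s_0\in[-\sigma_0,\sigma_0]$, with $\sigma$ and $\sigma_0$ small.

The polytopes form a compact family of convex bodies. By Assumption \ref{ass:bdd} their risks are uniformly Lipschitz in $s$. On the family $G$ is the minimum of these risks, so (i) of Lemma \ref{lem:obstruction} holds.

If $s_j=\sigma$ for some $j\geq1$, the constraints other than that of $u_0$ define a compact subset of $K$ that excludes the origin. By (\ref{eq:vertex}) this subset is at a positive distance from $\{u_0'y\geq0\}$. Hence (ii) holds once $\sigma_0$ is small enough.

If $s_1=\dots=s_m=0$, the polytope equals $K$ for $s_0\leq0$ and excludes the origin for $s_0>0$. This is (iii), and Lemma \ref{lem:obstruction} gives a contradiction.
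\end{proof}

\end{document}
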